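# BOUNDEDNESS OF A SMOOTHING NEWTON ALGORITHM FOR $P_0$ LINEAR WEIGHTED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Yu, Zhang, and Ye analyzed a smoothing Newton algorithm for the linear weighted complementarity problem (LWCP), assuming nonsingular Newton matrices (the $P_0$ property) and bounded iterates. We keep their algorithm and the first assumption, and determine when the second holds. If the coefficient matrices satisfy a condition of Eaves, as all monotone and all sufficient ones do, then for every nonnegative weight and every starting point the iterates are bounded exactly when the LWCP is solvable, and the residual tends to zero exactly when it is feasible. If Eaves' condition fails, then for every weight the algorithm diverges from some starting point on a solvable problem with the same matrices, up to a positive scaling of their columns. An example shows that bounded iterates need not converge, even under Eaves' condition.

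**Keywords.** Bounded iterates; Eaves' class; Smoothing Newton method; Weighted complementarity problem.

**2020 MSC.** 65K05, 90C33.

## 1. Introduction

In [12], Tian, Yu, Zhang, and Ye gave a smoothing Newton algorithm for the LWCP, which asks for $(x,s,y)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m$ with

$$x\ge0,\quad s\ge0,\quad xs=w,\quad Px+Qs+Ry=a. \tag{1.1}$$

Here $P,Q\in\mathbb R^{(n+m)\times n}$, $a\in\mathbb R^{n+m}$, $w\ge0$, and $R\in\mathbb R^{(n+m)\times m}$ has full column rank. We call (1.1) *feasible* if the conditions other than $xs=w$ can be met. Potra [9] introduced this model for equilibrium problems such as the Fisher market, and later studied the class of sufficient problems [10]. Chi, Gowda, and Tao [3] proved existence under an $R_0$ property and a degree condition.

The main result of [12], Theorem 3.4 there, says that every accumulation point of the iterates is a solution if the Newton matrices are nonsingular and the iterates are bounded. Boundedness is a property of the run, so this theorem does not identify the problems that the algorithm solves.

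Other smoothing methods obtain boundedness from further hypotheses or from a modified equation. For weighted problems, Tang and Zhang [11] proved boundedness and fast convergence under solvability together with assumptions weaker than Jacobian nonsingularity. For $w=0$, Huang, Qi, and Sun [7] treated $P_0$ problems with a nonempty bounded solution set, and Zhao and Li [13] treated all solvable $P_*$ problems by following a regularized path. The recent polynomial bound of Dai et al. [4] concerns a path-following method for symmetric cone programs under the Slater condition.

In this paper, we study the algorithm of [12] without any modification. Under its nonsingularity assumption, its behavior is governed by condition (E) of Definition 2.1, the form that Eaves' condition $L_2$ [5] takes for (1.1). There are two main results.

* Under (E), the iterates are bounded if and only if (1.1) is solvable, and the residual tends to zero if and only if (1.1) is feasible (Theorem 3.4). The weight may have zero entries, the solution set may be unbounded, and neither monotonicity nor strict feasibility is needed.
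* If (E) fails, then for every weight the algorithm diverges from some starting point on a *solvable* problem, after a positive rescaling of the columns of $P$ and $Q$ (Theorem 3.7).

Thus, among conditions on the matrices that do not depend on the units of $x$ and $s$, (E) is the weakest under which solvability can replace the boundedness assumption of [12].

Several ingredients come from earlier work. For the Chen–Harker–Kanzow–Smale function, the shifted variables of Lemma 2.2 were used by Hotta and Yoshise [6], and concavity was used by Burke and Xu [2] to control the sign of the residual. The map in Lemma 3.6 is of the kind studied by Kojima, Megiddo, and Noma [8]. Adler, Cottle, and Verma [1] proved that sufficient matrices satisfy Eaves' condition. The new steps are the estimate in Lemma 3.3 and the construction of divergent runs in Theorem 3.7.

Section 2 recalls the smooth equation and introduces (E). Section 3 contains the algorithm and the main theorems. Section 4 gives two examples, and Section 5 concludes.

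We use the following notation. Products of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. We write $p=(x,s)\in\mathbb R^{2n}$. The *partner* of $j\in\{1,\dots,2n\}$ is $j'=j\pm n$, and $J'=\{j':j\in J\}$. A vector in $\mathbb R^n$, such as $w$, is extended to $2n$ indices by $w_{j'}=w_j$. If $J\cap J'=\emptyset$, then $N(J)$ is the complement of $J\cup J'$.

## 2. The Smooth Reformulation and Eaves' Condition

Fix $\tau\in[0,1]$ and put $\nu=1+\tau$. For $z=(\mu,x,s,y)$, the functions of [12] are

$$h_i=\sqrt{x_i^2+s_i^2-2\tau x_is_i+2\nu w_i+2\mu^2},\qquad \Phi_i(z)=x_i+s_i-h_i,$$

$$H(z)=\begin{pmatrix}\mu\\ Px+Qs+Ry-a\\ \Phi(z)\end{pmatrix}.$$

The map $H$ is Lipschitz continuous, and it is smooth for $\mu>0$. It vanishes exactly when $\mu=0$ and $(x,s,y)$ solves (1.1). Define

$$\mathcal L=\{(x,s):Px+Qs\in\operatorname{range}R\},\qquad \mathcal A=\{(x,s):Px+Qs-a\in\operatorname{range}R\}.$$

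**Definition 2.1.** We call $(P,Q,R)$ a *$P_0$-triple* if $\mathcal L$ contains no nonzero vector $(x,-Dx)$ with $D$ a positive diagonal matrix. A *ray* is a nonzero $u\in\mathcal L$ with $u\ge0$ and $u_ju_{j'}=0$ for all $j$. A *certificate* of a ray $u$ is a nonzero $\eta\in\mathcal L^\perp$ with $\eta\ge0$ and $\operatorname{supp}\eta\subseteq(\operatorname{supp}u)'$. The triple satisfies *condition* (E) if every ray has a certificate.

Both properties are invariant under positive scaling of the columns of $P$ and $Q$. For the equation $s=Mx+q$, they say that $M$ is a $P_0$-matrix and that $M$ lies in Eaves' class $L_2$, respectively.

For a $P_0$-triple, the square matrix $(P-Q,R)$ is nonsingular. Hence $\dim\mathcal L=n$, and $\mathcal A$ is a translate of $\mathcal L$. For $\eta\in\mathcal L^\perp$, let $b(\eta)$ denote the constant value of $\eta^Tp$ on $\mathcal A$.

**Lemma 2.2.** *For $\mu>0$, put $\rho=\Phi(z)/\nu$, $X=x-\rho$, $S=s-\rho$, and $Z=(X,S)$.*

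*(i) Each $\rho_i$ is concave in $z$. Moreover, $Z>0$ and*

$$Z_jZ_{j'}=w_j+\frac{\mu^2}{\nu}+\frac{1-\tau}{2}\rho_j^2. \tag{2.1}$$

*If $p>0$ and $p_jp_{j'}=w_j+\mu^2/\nu$ for all $j$, then $\rho=0$.*

*(ii) For every $\hat z=(\hat\mu,\hat x,\hat s,\hat y)$,*

$$\Phi_i(z)+\Phi_i'(z)(\hat z-z)=\frac{\nu}{h_i}\Big(S_i\hat x_i+X_i\hat s_i-2w_i-\frac{2\mu\hat\mu}{\nu}\Big).$$

*(iii) $H'(z)$ is nonsingular for all $z$ with $\mu>0$ if and only if $(P,Q,R)$ is a $P_0$-triple.*

*Proof.* (i) We have $h_i^2=(s_i-\tau x_i)^2+(1-\tau^2)x_i^2+2\nu w_i+2\mu^2$. Thus $h_i$ is the norm of an affine function of $z$, and $\rho_i$ is concave. Also $\nu X_i=h_i-(s_i-\tau x_i)>0$, and likewise $\nu S_i=h_i-(x_i-\tau s_i)>0$. Squaring $h_i=x_i+s_i-\nu\rho_i$ gives

$$x_is_i-\rho_i(x_i+s_i)=w_i+\mu^2/\nu-\nu\rho_i^2/2,$$

and adding $\rho_i^2$ gives (2.1). Under the hypothesis of the last assertion, $h_i=x_i+s_i$.

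(ii) The left side equals $\hat x_i+\hat s_i-[(x_i-\tau s_i)\hat x_i+(s_i-\tau x_i)\hat s_i+2\nu w_i+2\mu\hat\mu]/h_i$. Insert the formulas for $\nu X_i$ and $\nu S_i$.

(iii) The kernel of $H'(z)$ is given by $\Delta\mu=0$, $S\Delta x+X\Delta s=0$, and $P\Delta x+Q\Delta s+R\Delta y=0$. The matrix $R$ is injective. By the last assertion of (i), the ratios $S_i/X_i$ independently take all positive values as $z$ varies. □

So the $P_0$ property is precisely the nonsingularity assumption of [12].

We shall use Gordan's theorem in this form: for a subspace $V$ and a nonempty index set $I$, either some $\ell\in V$ has $\ell_I>0$, or $V^\perp$ contains a nonzero nonnegative vector supported in $I$.

**Lemma 2.3.** *Let $u$ be a ray of a $P_0$-triple, with support $J$, and let $\zeta_j>0$ for $j\in N(J)$. Then there are $\eta\in\mathcal L^\perp$ and real numbers $t_j=t_{j'}$ such that*

$$\eta_J=0,\qquad 0\ne\eta_{J'}\ge0,\qquad \eta_j=t_j\zeta_{j'}\quad(j\in N(J)).$$

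*Proof.* Let $V=\{\ell\in\mathcal L:\zeta_{j'}\ell_j+\zeta_j\ell_{j'}=0\text{ for }j\in N(J)\}$. If some $\ell\in V$ had $\ell_{J'}>0$, then $\ell-Tu$ would violate the $P_0$ property for large $T$. Hence $V^\perp$ contains a nonzero nonnegative vector supported in $J'$. This vector is the sum of some $\eta\in\mathcal L^\perp$ and a combination of the normals of the added equations. That $\eta$ has the required form. □

Recall from [9, 10] that the triple is *monotone* if $x^Ts\ge0$ on $\mathcal L$. It is *column sufficient* if $(x,s)\in\mathcal L$ and $xs\le0$ imply $xs=0$. It is *row sufficient* if $(x,s)\in\mathcal L^\perp$ and $xs\ge0$ imply $xs=0$, and *sufficient* if it has both properties. The next proposition records the scope of (E); compare [1, 5] for matrices.

**Proposition 2.4.** *Monotone triples and sufficient triples are $P_0$-triples satisfying* (E). *Condition* (E) *also holds for every $P_0$-triple that is row sufficient or has no rays (the $R_0$ property). In the monotone case, $(s,x)$ is a certificate of the ray $(x,s)$.*

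*Proof.* Monotonicity and column sufficiency each imply the $P_0$ property directly. In the monotone case, a ray $(x,s)$ minimizes $x^Ts$ on $\mathcal L$, so the gradient $(s,x)$ lies in $\mathcal L^\perp$. In the row sufficient case, apply Lemma 2.3 with all $\zeta_j=1$. Then $\eta_j\eta_{j'}$ equals $t_j^2$ on $N(J)$ and zero elsewhere. Hence all $t_j$ vanish, and $\eta$ is a certificate. If there are no rays, (E) is vacuous. □

## 3. The Algorithm and Its Global Behavior

We state the method of [12] without its stopping test $\|H(z^k)\|\le\varepsilon$. That test is eventually met for every $\varepsilon>0$ exactly when $H(z^k)\to0$.

**Algorithm 3.1** ([12]).

**Step 0.** Take $\gamma,\delta\in(0,1)$, $\sigma\in(0,1/2)$, and any $z^0$ with $\mu_0>0$. Put $k=0$.

**Step 1.** With $\sigma_k=\min\{\sigma,\mu_k\}$, solve

$$H(z^k)+H'(z^k)d_k=(\sigma_k\mu_k,0,\dots,0)^T. \tag{3.1}$$

**Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with

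$$\|H(z^k+\alpha d_k)\|^2\le[1-\gamma(1-2\sigma_k)\alpha]\,\|H(z^k)\|^2. \tag{3.2}$$

**Step 3.** Put $z^{k+1}=z^k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

Throughout this section, $(P,Q,R)$ is a $P_0$-triple. We write $p^k,\rho^k,Z^k$ for the values at $z^k$, and $\hat p^k$ for the $(x,s)$-part of $z^k+d_k$. We also put $\theta_k=\prod_{l<k}(1-\alpha_l)$.

**Lemma 3.1.** *Algorithm 3.1 is well defined, $\mu_k>0$ for all $k$, and*

$$\hat p^k\in\mathcal A,\qquad Z^k_{j'}\hat p^k_j+Z^k_j\hat p^k_{j'}=2w_j+2\sigma_k\mu_k^2/\nu, \tag{3.3}$$

$$\mu_{k+1}=(1-\alpha_k+\alpha_k\sigma_k)\mu_k,\quad p^{k+1}=(1-\alpha_k)p^k+\alpha_k\hat p^k,\quad \rho^{k+1}\le(1-\alpha_k)\rho^k. \tag{3.4}$$

*The sequences $\rho^k$ and $Z_j^kZ_{j'}^k$ are bounded.*

*Proof.* Let $\mu_k>0$ and $f=\|H\|^2$. By Lemma 2.2(iii), $d_k$ exists, and

$$f'(z^k)d_k=-2f(z^k)+2\sigma_k\mu_k^2\le-\gamma(1-2\sigma_k)f(z^k)-f(z^k). \tag{3.5}$$

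Hence (3.2) holds for small $\alpha$. Relations (3.3) and (3.4) follow from (3.1), Lemma 2.2(ii), and the concavity of $\rho$. In particular, $\mu_{k+1}>0$. The last claim follows from $\|H(z^k)\|\le\|H(z^0)\|$ and (2.1). □

**Lemma 3.2.** *If $\sum\alpha_k=\infty$, then $H(z^k)\to0$. If $\sum\alpha_k<\infty$, then $\mu_k\to\bar\mu>0$ and $\|p^k\|\to\infty$.*

*Proof.* The first claim follows from $f(z^{k+1})\le[1-\gamma(1-2\sigma)\alpha_k]f(z^k)$.

Let $\sum\alpha_k<\infty$. The positive factors $1-\alpha_k(1-\sigma_k)$ then have a positive infinite product, so $\bar\mu>0$. Suppose that $p^k$ is bounded along a subsequence. Then so is $y^k$, because $H(z^k)$ is bounded and $R$ is injective. By Lemma 2.2(iii) and compactness, so is $d_k$. The corresponding segments $[z^k,z^k+d_k]$ lie in a compact subset of $\{\mu>0\}$. By Taylor's formula, (3.5), and $f(z^k)\ge\bar\mu^2$, there is a constant $C$ such that (3.2) holds along the subsequence for all $\alpha\le\min\{1,\bar\mu^2/C\}$. This contradicts $\alpha_k\to0$. □

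Lemma 3.2 already contains [12, Theorem 3.4]. The next lemma describes how the iterates can escape to infinity.

**Lemma 3.3.** *Suppose that $\|p^k\|\to\infty$ and $p^k/\|p^k\|\to u$ along a subsequence. Then $u$ is a ray, and every certificate $\eta$ of $u$ has the following properties.*

*(i) If $\sum\alpha_k<\infty$, then $b(\eta)<0$.*

*(ii) If $\sum\alpha_k=\infty$, then $b(\eta)=0$, and $w_j>0$ for some $j\in\operatorname{supp}\eta$.*

*Proof.* By (3.4), $p^k\in\theta_kp^0+(1-\theta_k)\mathcal A$, so $u\in\mathcal L$. Since $Z^k>0$, while $Z^k-p^k$ and $Z_j^kZ_{j'}^k$ are bounded, $u$ is a ray.

Let $I=\operatorname{supp}\eta$ and $g_k=\eta^TZ^k>0$. Along the subsequence,

$$Z^k_{j'}\to\infty\quad(j\in I),\qquad\text{and hence}\qquad g_k\to0. \tag{3.6}$$

From (3.4) we get $Z^{k+1}\ge(1-\alpha_k)Z^k+\alpha_k\hat p^k$. Therefore

$$g_{k+1}\ge(1-\alpha_k)g_k+\alpha_kb(\eta),\qquad \eta^Tp^k=\theta_k\eta^Tp^0+(1-\theta_k)b(\eta). \tag{3.7}$$

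(i) Choose $k_0$ with $\alpha_k<1$ for $k\ge k_0$. If $b(\eta)\ge0$, then $g_k\ge g_{k_0}\prod_{l\ge k_0}(1-\alpha_l)>0$ for $k\ge k_0$, contrary to (3.6).

(ii) Here $\theta_k$, $\rho^k$, and $\sigma_k$ tend to zero. Thus the whole sequence $g_k$ tends to $b(\eta)$, and $b(\eta)=0$ by (3.6). Suppose that $w_j=0$ for all $j\in I$. Below, $C$ denotes positive constants independent of $k$.

We first bound $\rho^k$ on $I$. By (3.7), $\theta_k\le g_k/g_0$. Hence

$$\rho_j^k\le\theta_k\rho_j^0\le Cg_k,\qquad \sum_{j\in I}\eta_j\rho_j^k=\theta_k\eta^Tp^0-g_k\ge-Cg_k.$$

Together these give $|\rho_j^k|\le Cg_k$ for $j\in I$. By (2.1),

$$\mu_k^2/\nu\le Z_j^kZ_{j'}^k\le C(\mu_k^2+g_k^2)\qquad(j\in I). \tag{3.8}$$

Next, put $E_k=\mu_k^2/g_k$. We claim that

$$E_{k+1}\le\max\{E_k,1\}\quad\text{for all large }k. \tag{3.9}$$

If $\alpha_k<1$, then $\alpha_k\le\delta$. For large $k$ we have $2\sigma_k\le1-\delta\le1-\alpha_k$, so

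$$(1-\alpha_k+\alpha_k\sigma_k)^2\le(1-\alpha_k)^2+2\alpha_k\sigma_k\le1-\alpha_k.$$

By (3.4) and (3.7), $E_{k+1}\le E_k$.

If $\alpha_k=1$, then $p^{k+1}=\hat p^k$ and $\eta^Tp^{k+1}=0$. Multiply (3.3) by $\eta_j/Z^k_{j'}$, sum over $I$, and use the lower bound in (3.8). This gives

$$\sum_{j\in I}\eta_j\frac{Z_j^k}{Z_{j'}^k}\,p_{j'}^{k+1}\le2\sigma_kg_k. \tag{3.10}$$

We may assume $E_{k+1}>1$. Since $\eta_jZ_j^{k+1}\le g_{k+1}$, (3.8) yields $Z_{j'}^{k+1}\ge\eta_jE_{k+1}/\nu$. As $\rho^{k+1}\to0$, it follows that $p_{j'}^{k+1}\ge\eta_jE_{k+1}/(2\nu)$ for $j\in I$ and large $k$. Moreover,

$$\frac{Z_j^k}{Z_{j'}^k}\ge\frac{(Z_j^k)^2}{C(\mu_k^2+g_k^2)},\qquad \sum_{j\in I}(\eta_jZ_j^k)^2\ge\frac{g_k^2}{2n}.$$

Substitution in (3.10) gives $E_{k+1}\le C\sigma_k(E_k+g_k)$. Since $\sigma_k\to0$ and $g_k\to0$, (3.9) follows.

Thus $E_k$ is bounded. Finally, the upper bound in (3.8) gives

$$1=\frac1{g_k}\sum_{j\in I}\eta_jZ_j^k\le C(E_k+g_k)\sum_{j\in I}\frac{\eta_j}{Z_{j'}^k}.$$

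By (3.6), the right side tends to zero along the subsequence, a contradiction. □

**Theorem 3.4.** *Let $(P,Q,R)$ be a $P_0$-triple satisfying* (E). *For every $a$, every $w\ge0$, every $\tau\in[0,1]$, and every choice in Step 0, the following hold.*

*(i) If (1.1) is solvable, then $\{z^k\}$ is bounded, $H(z^k)\to0$, and the distance from $(x^k,s^k,y^k)$ to the solution set tends to zero. This case occurs exactly when some feasible point has $x_is_i>0$ for all $i$ with $w_i>0$.*

*(ii) If (1.1) is feasible but not solvable, then $H(z^k)\to0$ and $\|p^k\|\to\infty$.*

*(iii) If (1.1) is infeasible, then $\mu_k\to\bar\mu>0$ and $\|p^k\|\to\infty$.*

*Proof.* Suppose that there is $\bar p\in\mathcal A$ with $\bar p\ge0$. Then $b(\eta)=\eta^T\bar p\ge0$ for every certificate $\eta$. If $\sum\alpha_k<\infty$, then Lemma 3.2, condition (E), and Lemma 3.3(i) give a certificate with $b(\eta)<0$. Hence $\sum\alpha_k=\infty$ and $H(z^k)\to0$. By continuity, every accumulation point of $\{z^k\}$ is a zero of $H$.

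Suppose in addition that $\bar p_j>0$ whenever $w_j>0$. If $p^k$ were unbounded, (E) and Lemma 3.3(ii) would give $\eta\ge0$ with $\eta^T\bar p=0$ and $\eta_j\bar p_j>0$ for some $j$, which is impossible. So $p^k$, and with it $y^k$, is bounded. Therefore a solution exists, and the distance to the solution set tends to zero. Conversely, any solution can serve as $\bar p$. This proves (i).

In case (ii), a bounded subsequence of $p^k$ would produce a solution. Hence $\|p^k\|\to\infty$.

In case (iii), Farkas' lemma gives $\eta\in\mathcal L^\perp$ with $\eta\ge0$ and $b(\eta)<0$. If $\sum\alpha_k=\infty$, then $0<\eta^TZ^k\to b(\eta)$, a contradiction. Now apply Lemma 3.2. □

For a monotone problem, divergent iterates also prove that there is no solution. By Proposition 2.4 and Lemma 3.3, every accumulation point $\eta$ of $(s^k,x^k)/\|p^k\|$ is a Farkas certificate in case (iii). In case (ii), $\eta$ shows that a variable with positive weight vanishes on the whole feasible set.

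**Corollary 3.5.** *In case (i) of Theorem 3.4, suppose that $w>0$. Then $H$ has a unique zero $z^*$, and $z^k\to z^*$ quadratically.*

*Proof.* Two solutions lie on the same positive hyperbolas $x_is_i=w_i$, so their $(x,s)$-parts differ by a vector $(v,-Dv)\in\mathcal L$ with $D$ positive diagonal. Hence $z^*$ is unique and $z^k\to z^*$. Since $w>0$, $H$ is smooth near $z^*$, and $H'(z^*)$ is nonsingular by the argument of Lemma 2.2(iii). From (3.1) and $\sigma_k\mu_k\le\mu_k^2$, we get $\|z^k+d_k-z^*\|=O(\|z^k-z^*\|^2)$. Thus $\|H(z^k+d_k)\|=O(\|H(z^k)\|^2)$, and $\alpha_k=1$ for large $k$. □

We turn to the necessity of (E). The first step is to select a ray without a certificate at which the limiting Newton system has corank one.

**Lemma 3.6.** *If* (E) *fails, then there are a ray $u$ without a certificate, with support $J$, and numbers $\zeta_j>0$ $(j\in N(J))$ with $\zeta_j\zeta_{j'}=1$, such that*

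$$\{\ell\in\mathcal L:\ \ell_{J'}=0,\ \ \zeta_{j'}\ell_j+\zeta_j\ell_{j'}=0\text{ for }j\in N(J)\}=\mathbb Ru. \tag{3.11}$$

*Proof.* Let $\pi:\mathbb R^{2n}\to\mathbb R^n$ be linear with kernel $\mathcal L$. For $J\cap J'=\emptyset$, consider the smooth $n$-dimensional manifold

$$\mathcal M_J=\{p:\ p_{J'}=0,\ \ p_j>0\text{ and }p_jp_{j'}=1\text{ for }j\in N(J)\}.$$

By the $P_0$ property, $\pi$ maps each subspace $\{(x,-Dx)\}$ onto $\mathbb R^n$. The tangent spaces of $\mathcal M_\emptyset$ have this form, so $\Omega=\pi(\mathcal M_\emptyset)$ is nonempty and open. It lies in the convex set $\Sigma=\pi(\{p:p>0\})$.

*There is a point $q_0\in\Sigma\setminus\overline\Omega$.* Let $u$ be any ray without a certificate, with support $J$. Define $\mathcal B$ like $\mathcal M_J$, but with $p_{J'}<0$ in place of $p_{J'}=0$. If $p\in\mathcal B$ and $\tilde p\in\mathcal M_\emptyset$ had the same image, then $\tilde p-p-Tu$ would violate the $P_0$ property for large $T$. Hence $\pi(\mathcal B)\cap\Omega=\emptyset$. Every tangent space of $\mathcal B$ contains a subspace $\{(x,-Dx)\}$, so $\pi(\mathcal B)$ is open and misses $\overline\Omega$.

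By Gordan's theorem, there is $\xi\in\mathcal L$ with $\xi_{J'}>0$ and $\|\xi\|<1$. Put $p_j=-\xi_j/2$ on $J'$ and $p_j=1$ elsewhere. Then $p\in\mathcal B$ and $p+\xi>0$, so we can take $q_0=\pi p$.

*Every $q\in\Sigma\cap\partial\Omega$ lies in $\pi(\mathcal M_J)$ for the support $J$ of some ray without a certificate.* Choose $p^l\in\mathcal M_\emptyset$ such that $\pi p^l\to q$ and every coordinate converges in $[0,\infty]$. Let $J$ be the set of coordinates tending to infinity. Then $J\cap J'=\emptyset$, and $J\ne\emptyset$ because $q\notin\Omega$.

Let $v^l$ agree with $p^l$ on $J$ and vanish elsewhere. Then $p^l-v^l$ converges, and so does $\pi v^l$. A linear right inverse of $\pi:\mathbb R^J\to\pi(\mathbb R^J)$ gives a convergent sequence $\tilde v^l$, supported in $J$, with $\pi\tilde v^l=\pi v^l$. For large $l$, the vector $v^l-\tilde v^l$ is a ray with support $J$. Also $p=\lim(p^l-v^l+\tilde v^l)$ lies in $\mathcal M_J$ and satisfies $\pi p=q$. A certificate of this ray would be orthogonal to $p+\mathcal L$. That is impossible, because $p+\mathcal L$ contains a positive vector.

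To finish, note that the segment from $q_0$ to any point of $\Omega$ meets $\Sigma\cap\partial\Omega$ at a point other than $q_0$. So $\Omega$ is covered by the images of the finitely many smooth maps

$$\mathcal M_J\times\mathbb R\to\mathbb R^n,\qquad(p,t)\mapsto q_0+t(\pi p-q_0),$$

where $J$ runs over the supports of rays without certificates. By Sard's theorem, one of these maps has a regular point $(p,t)$. There $\pi$ has rank at least $n-1$ on the tangent space of $\mathcal M_J$. With $\zeta_j=p_j$, the left side of (3.11) is the kernel of $\pi$ on this tangent space. It has dimension at most one and contains the ray. □

**Theorem 3.7.** *Let $(P,Q,R)$ be a $P_0$-triple. Fix any $w\ge0$ and any admissible $\tau,\gamma,\delta,\sigma$. Consider all solvable problems (1.1) with weight $w$ and matrices $(P\Lambda_1,Q\Lambda_2,R)$, where $\Lambda_1,\Lambda_2$ are positive diagonal. The following are equivalent.*

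*(a) Condition* (E) *holds.*

*(b) On each of these problems, the iterates are bounded for every $z^0$ with $\mu_0>0$.*

*(c) On each of these problems, $H(z^k)\to0$ for every $z^0$ with $\mu_0>0$.*

*Proof.* Theorem 3.4 gives (a) ⇒ (b), and Lemma 3.2 gives (b) ⇒ (c). Suppose that (E) fails. We construct a solvable problem and a run with $\inf\mu_k>0$.

Take $u,J,\zeta$ from Lemma 3.6, $\pi$ from its proof, and then $\eta,t$ from Lemma 2.3. Since $\eta$ is not a certificate, $t\ne0$. Let $N_0=N(J)\cap\{1,\dots,n\}$, and write

$$\eta^Tp=\chi(p)+\sum_{i\in N_0}t_i\psi_i(p),\qquad \chi(p)=\sum_{j\in J}\eta_{j'}p_{j'},\qquad\psi_i(p)=\zeta_{i'}p_i+\zeta_ip_{i'}.$$

*The problem.* Choose $\mu_0\ge2$ so large that, with $v_j=w_j+\mu_0^2/\nu$,

$$c_i:=\frac{2w_i+2\sigma\mu_0^2/\nu}{\sqrt{v_i}}>2\sqrt{w_i}\qquad(i\in N_0).$$

On the set $\{p_i,p_{i'}\ge0,\ p_ip_{i'}=w_i\}$, the function $\psi_i$ takes every value in $[2\sqrt{w_i},\infty)$. Hence, for a small $\epsilon>0$, there is $p^*\ge0$ with $p_j^*p_{j'}^*=w_j$ for all $j$ and $\psi_i(p^*)=c_i-\epsilon t_i$ on $N_0$. Then

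$$\sum_{i\in N_0}t_i(\psi_i(p^*)-c_i)=-2\beta,\qquad\text{where }\beta=\frac\epsilon2\sum_{i\in N_0}t_i^2>0. \tag{3.12}$$

For $\omega\in(0,1]$, let $\Lambda$ be diagonal with entries $\omega$ on $J'$ and $1$ elsewhere. The problem with equation

$$(P,Q)\Lambda p+Ry=(P,Q)\Lambda p^*$$

has the solution $(p^*,0)$. We run the algorithm on this problem, while $\mathcal L$ continues to refer to the unscaled triple.

*The starting point.* Let $\bar y$ satisfy $(P,Q)u+R\bar y=0$. Put $y^0=\bar y/\omega$ and

$$p_j^0=u_j/\omega,\quad p_{j'}^0=\omega v_j/u_j\quad(j\in J),\qquad p_j^0=\zeta_j\sqrt{v_j}\quad(j\in N(J)).$$

Then $\rho^0=0$ by Lemma 2.2(i), and $\Lambda p^0-u/\omega$ is bounded independently of $\omega$. So $\|H(z^0)\|\le B$ with $B$ independent of $\omega$, and $|\rho_j^k|\le B$ for all $j,k$.

*The induction.* For a constant $K$ fixed below, consider the convex set

$$\mathcal U=\{\lambda u+V:\ \lambda\ge0,\ \|V\|\le K,\ \chi(V)\le-\beta\}.$$

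We show that, for small $\omega$, $\Lambda\hat p^k\in\mathcal U$ for all $k$. The constants $C_1,C_2,\dots$ are independent of $k$, $\omega$, and $K$. A term $o(1)$ tends to zero as $\omega\to0$ for fixed $K$, uniformly in $k$.

Assume the claim for all indices below $k$. By (3.4), either $k=0$ or $\Lambda p^k\in\theta_k\Lambda p^0+(1-\theta_k)\mathcal U$. Since $p_j^k>\rho_j^k\ge-B$ for all $j$, applying $\chi$ gives

$$-\omega B\sum_{j\in J}\eta_{j'}\le\chi(\Lambda p^k)\le\omega\chi(p^0)-(1-\theta_k)\beta.$$

Therefore

$$1-\theta_k\le C_1\omega. \tag{3.13}$$

Since $\theta_k\mu_0\le\mu_k\le\mu_0$, we have $\mu_k=\mu_0+o(1)$, and $\sigma_k=\sigma$ for small $\omega$. On $N(J)$ we have $p_j^k=p_j^0+o(1)$, hence $Z_j^k=\zeta_j\sqrt{v_j}+o(1)$. On $J$ we have $p_j^k=T_ku_j+o(1)$ for some $T_k\ge\theta_k/\omega$, hence $T_ku_j/2\le Z_j^k\le2T_ku_j$ for small $\omega$.

By (2.1), the products $Z_j^kZ_{j'}^k$ lie between $1/\nu$ and $v_j+B^2$. Consequently, the numbers $e_j=\omega Z_{j'}^k/Z_j^k$ satisfy

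$$0<e_j=o(1),\qquad e_j\le C_2e_l\qquad(j,l\in J). \tag{3.14}$$

Write $\Lambda\hat p^k=\lambda u+V$ with $V\perp u$. Multiply the second equation of (3.3) by $\omega/Z_j^k$ for $j\in J$, and divide it by $\sqrt{v_i}$ for $i\in N_0$. Then (3.3) becomes

$$\begin{aligned}\pi V&=\pi\Lambda p^*,\\ V_{j'}&=-\lambda e_ju_j+o(1)(1+\|V\|)&&(j\in J),\\ \psi_i(V)&=c_i+o(1)(1+\|V\|)&&(i\in N_0).\end{aligned} \tag{3.15}$$

Put $\Theta=\lambda\sum_{j\in J}\eta_{j'}e_ju_j$. By (3.14) and $0\ne\eta_{J'}\ge0$, we have $|\lambda|e_j\le C_3|\Theta|$. By (3.11), the left sides of (3.15) form a fixed linear map that is injective on $u^\perp$. Thus, for small $\omega$,

$$\|V\|\le C_4(1+|\Theta|).$$

We now compute $\chi(V)$ in two ways. The second line of (3.15) gives

$$\chi(V)=-\Theta+o(1)(1+|\Theta|).$$

The first line gives $\eta^TV=\eta^T\Lambda p^*=\omega\chi(p^*)+\sum_i t_i\psi_i(p^*)$. Together with the third line and (3.12), this yields

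$$\chi(V)=-2\beta+o(1)(1+|\Theta|).$$

For small $\omega$ we conclude that $\beta\le\Theta\le3\beta$. Hence $\lambda>0$, $\chi(V)\le-\beta$, and $\|V\|\le C_4(1+3\beta)$. Choosing first $K=C_4(1+3\beta)$ and then $\omega$ small closes the induction.

So (3.13) holds for every $k$, and $\mu_k\ge(1-C_1\omega)\mu_0>0$. Thus (c) fails. By Lemma 3.2, $\|p^k\|\to\infty$. □

## 4. Examples

### 4.1. Divergence on a uniquely solvable problem

The proof of Theorem 3.7 uses a large $\mu_0$. The first example shows that divergence can also occur for every small $\mu_0$, and that column sufficiency does not prevent it.

**Example 4.1.** Let $n=2$, $m=0$, and $w=(1,1)$, with equations

$$x_2-s_2=10,\qquad s_1-100(x_2+s_2)=-900.$$

This triple is column sufficient, and the problem has a unique solution, at which $x_2+s_2=\sqrt{104}$. Take any admissible parameters and any $\mu_0\in(0,1]$. Let $p^0>0$ satisfy the second equation, $x_2^0-s_2^0=-10$, and $x_i^0s_i^0=1+\mu_0^2/\nu$. Then $10<x_2^0+s_2^0<11$ and $\|H(z^0)\|<21$.

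All iterates satisfy the second equation and $s_1^k>\rho_1^k>-21$. Hence $x_2^k+s_2^k>8.79$. We show by induction that $x_2^k+s_2^k\le11\theta_k$. If this holds at step $k$, then $\theta_k>0.79$ and $X_2^k-S_2^k=10-20\theta_k<-5$. By (3.3),

$$(X_2^k+S_2^k)(\hat x_2^k+\hat s_2^k)=2(S_2^k\hat x_2^k+X_2^k\hat s_2^k)+10(X_2^k-S_2^k)<6-50<0.$$

Now (3.4) gives the claim at step $k+1$. Thus $\|H(z^k)\|\ge20\theta_k>15$ for all $k$, and the iterates diverge by Lemma 3.2.

### 4.2. Bounded iterates without a limit

The second example shows that Theorem 3.4(i) cannot be strengthened to convergence of the whole sequence.

**Example 4.2.** Let $\tau=1$, $n=4$, $m=0$, and $w=(0,1,0,0)$, with equations

$$x_1-s_1=1,\quad x_2-3s_2+33s_1=-2,\quad x_3+x_4=2,\quad s_3-s_4=(x_2-s_2)/80.$$

Substituting $s=-Dx$ into the homogeneous equations, in this order, gives $x=0$. So this is a $P_0$-triple. Every ray has $s_3=s_4>0$ and all other entries zero, and the coefficient vector of $x_3+x_4$ is a certificate. Thus (E) holds. The solutions are

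$$x=(1,1,1+\lambda,1-\lambda),\qquad s=(0,1,0,0),\qquad|\lambda|\le1. \tag{4.1}$$

For $p\in\mathcal A$ and $\mu>0$, write $x_3=1+\lambda$ and $x_2-s_2=8\mu\xi$. Suppose that $|\lambda|\le1/2$ and

$$\xi\in[-0.1,0.1]\cup[0.98,1.02],\qquad |s_1|,\ |s_3|,\ |s_4|,\ |x_2+s_2-2|\le20\mu. \tag{4.2}$$

All $O$-terms below are uniform over such points. For $\mu\le\sigma$, the Newton point satisfies $\hat\mu=\mu^2$ and $S_i\hat x_i+X_i\hat s_i=2w_i+\mu^3$. Here $X_i-S_i=x_i-s_i$ and $X_iS_i=w_i+\mu^2/2$. In particular, $X_2+S_2=2+(16\xi^2+\frac12)\mu^2+O(\mu^4)$. Solving the equations in order, we find

$$\hat s_1=-\tfrac12\mu^2+O(\mu^3),\qquad \hat x_2+\hat s_2-2=-(16\xi^2+\tfrac12)\mu^2+O(\mu^3),$$

$$\hat s_i=-\frac{\mu^2\hat x_i}{2x_i^2}+O(\mu^3)\qquad(i=3,4).$$

Since $\hat p\in\mathcal A$, this gives

$$\hat\xi=1-\xi^2+O(\mu),\qquad \hat\lambda=\frac{2\lambda-\hat\xi(1-\lambda^2)^2/10}{1+\lambda^2}+O(\mu). \tag{4.3}$$

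Let $\mu$ be small. The first formula sends each interval in (4.2) into the other, and the second gives $|\hat\lambda|<1$. Hence $\hat z$ satisfies (4.2) with $\hat\mu$ in place of $\mu$, and it lies within $O(\mu^2)$ of a zero of $H$. Since $\|H(z)\|\ge\mu$, the full step is accepted. Moreover, $\hat\lambda>1/2$ if $\lambda=1/2$, and $\hat\lambda<-1/2$ if $\lambda=-1/2$.

Fix a small $\mu_0$, and start from (4.1) with $\lambda=\lambda_0\in I_0=[-1/2,1/2]$. Induction and the intermediate value theorem give nested compact intervals $I_k$ such that $z^k$ depends continuously on $\lambda_0\in I_k$ and $\lambda_0\mapsto\lambda_k$ maps $I_k$ onto $I_0$. For $\lambda_0\in\bigcap_kI_k$, relation (4.3) holds at every step, and $\xi_k$ alternates between two disjoint closed intervals. If $\lambda_k$ converged, the second formula in (4.3) would force $\xi_k$ to converge. Hence $x_3^k$ has no limit.

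## 5. Conclusions

For $P_0$-triples satisfying Eaves' condition, which include all monotone and all sufficient triples, the boundedness assumption of [12] is equivalent to solvability, and convergence of the residual to zero is equivalent to feasibility. Solvability guarantees bounded iterates from every starting point on no larger class of $P_0$-triples that is closed under positive column scaling. Within the class, convergence on solvable problems is quadratic when $w>0$. When $w$ has zero entries, the iterates approach the solution set but need not converge, and we claim no rate.

## References

[1] I. Adler, R. W. Cottle, S. Verma, Sufficient matrices belong to L, Math. Program. 106 (2006) 391–401.

[2] J. Burke, S. Xu, A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem, Math. Program. 87 (2000) 113–130.

[3] X. Chi, M. S. Gowda, J. Tao, The weighted horizontal linear complementarity problem on a Euclidean Jordan algebra, J. Global Optim. 73 (2019) 153–169.

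[4] Y. H. Dai, R. Diao, X. W. Liu, R. J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376, 2026.

[5] B. C. Eaves, The linear complementarity problem, Management Sci. 17 (1971) 612–634.

[6] K. Hotta, A. Yoshise, Global convergence of a class of non-interior point algorithms using Chen-Harker-Kanzow-Smale functions for nonlinear complementarity problems, Math. Program. 86 (1999) 105–133.

[7] Z. H. Huang, L. Qi, D. Sun, Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP, Math. Program. 99 (2004) 423–441.

[8] M. Kojima, N. Megiddo, T. Noma, Homotopy continuation methods for nonlinear complementarity problems, Math. Oper. Res. 16 (1991) 754–774.

[9] F. A. Potra, Weighted complementarity problems - a new paradigm for computing equilibria, SIAM J. Optim. 22 (2012) 1634–1654.

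[10] F. A. Potra, Sufficient weighted complementarity problems, Comput. Optim. Appl. 64 (2016) 467–488.

[11] J. Tang, H. Zhang, A nonmonotone smoothing Newton algorithm for weighted complementarity problem, J. Optim. Theory Appl. 189 (2021) 679–715.

[12] P. Tian, Z. Yu, M. Zhang, W. Ye, A smoothing Newton algorithm for linear weighted complementarity problems, J. Nonlinear Funct. Anal. 2024 (2024) 23.

[13] Y. B. Zhao, D. Li, A globally and locally superlinearly convergent non-interior-point algorithm for $P_0$ LCPs, SIAM J. Optim. 13 (2003) 1195–1221.
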